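# Velocity-free Attitude Tracking with Systematic Convergence from Scalar Measurements: One Rank-Two Channel Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear attitude sensors allow a fully actuated rigid body to track a reference without a gyroscope. The sensor delivers scalars $y_i=\mathrm{tr}(A_i^\top R)$ in continuous time, with known constant $A_i$. The inertia is unknown within known bounds, and the reference angular velocity and acceleration have a known bound. Without noise and disturbance, asymptotic tracking from every initial attitude and angular velocity is shown to be possible if and only if $\mathrm{rank}[A_1,\dots,A_m]\ge2$. A single scalar can therefore be enough. Under this condition, a hybrid observer-based controller keeps the attitude observation and tracking errors below any prescribed positive nonincreasing bound from a preassigned time on. Bounds with a positive limit also hold under sufficiently small noise and disturbance, and the tolerances have optimal order for two minimal sensor configurations. The torque is bounded along each trajectory, but no saturation limit is imposed on the start-up.

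## I. Introduction

Spacecraft and aerial vehicles must often keep tracking an attitude after some of their sensors have failed. The loss of the gyroscope has been treated by angular velocity observers [2], auxiliary quaternions [3], direct use of vector measurements [4], and global hybrid feedback [5]. Hashim [1] added a transient guarantee by means of a prescribed performance function (PPF) [6]. Theorems 1 and 2 of [1] state asymptotic observation and tracking for a known inertia, no disturbance, and an attitude reconstructed from two non-collinear vectors, that is, from six scalar signals. There the PPF constrains the observation error and an auxiliary error. More recent designs prescribe the tracking error of uncertain second-order systems without velocity measurements [7]–[9]. All these works need measurements that determine the whole configuration at each instant.

Less is known when they do not. Melis et al. [10], [11] estimate attitude from scalar measurements. In particular, [10] proves local exponential convergence from two scalars under persistent excitation, and from three for a body at rest. These observers use a gyroscope and do not close the control loop. Extremum seeking [12] uses one scalar and no velocity, but its target is a minimizer of that scalar. The general output feedback theorems of Coron [13] and of Shim and Teel [14] assume a known model, and are respectively local and semiglobal practical. To the best of my knowledge, global velocity-free tracking from one or two scalars has not been obtained, even for known inertia.

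The contributions of this work are as follows.

1. For constant linear sensors, the measurement hypothesis of [1] is reduced to a rank condition that is necessary and sufficient in the unperturbed case. One scalar can satisfy it.
2. Under that condition, one controller works for every initial state and every inertia within known bounds, with no excitation assumption on the reference. After a preassigned time, the true tracking error obeys the prescribed bound. In the unperturbed case this bound may tend to zero arbitrarily fast.
3. Noise and disturbance tolerances are derived for bounds with a positive limit. They are sharp up to constants for two single-axis sensors, and for one channel with distinct singular values.

The result concerns what the measurements make possible. The start-up applies finite but very large torques, and several constants come from compactness. The initial envelope must contain all attitudes, as in Algorithm 1 of [1], whereas the theorems of [1] only ask it to contain the initial error. Lyapunov stability is not claimed, and Remark 2 shows that it is in general unattainable.

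Several tools are borrowed. Virtual measurements by signal injection are from [15], and their higher-order demodulation by iterated averages is from [16]. Observation and steering alternate as in [13], [14]. The reduction of infinitely many analytic experiments to finitely many is in the spirit of [17].

Section II gives the model and Section III the performance objective. Section IV develops the observer and the controller. Section V proves the accuracy limits, and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

Let $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, let $\|\cdot\|$ be the Euclidean or Frobenius norm, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Write $[x]_\times y=x\times y$, $\mathrm{Exp}(x)=\exp([x]_\times)$ and $[\mathrm{vex}\,M]_\times=(M-M^\top)/2$.

For $R_1,R_2\in\mathbb{SO}(3)$, let $\vartheta(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1^\top R_2$. This metric is bi-invariant and equivalent to $\|R_1-R_2\|$, and $\mathrm{Exp}$ is 1-Lipschitz for it. If $\dot R_k=R_k[\Omega_k]_\times$, then

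$$\tfrac{d}{dt}(R_1R_2^\top)=R_1[\Omega_1-\Omega_2]_\times R_2^\top ,\tag{1}$$

so $R_1R_2^\top$ moves with speed $\|\Omega_1-\Omega_2\|$.

The six matrices $S_{jk}=[\mathbf e_j]_\times[\mathbf e_k]_\times+[\mathbf e_k]_\times[\mathbf e_j]_\times$, $j\le k$, form a basis of the symmetric matrices. Indeed, they are the images of $\mathbf e_j\mathbf e_k^\top+\mathbf e_k\mathbf e_j^\top$ under the invertible map $S\mapsto S-\mathrm{tr}(S)\mathbf I_3$.

### B. Measurements and Dynamics

The attitude $R$ and the angular velocity $\Omega$ obey

$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau+d,\tag{2}$$

with torque $\tau$ and disturbance $d$. The angular momentum $L=RJ\Omega$ satisfies

$$\dot L=R(\tau+d),\tag{3}$$

so a locally bounded torque causes no finite escape. The only measurement is

$$y=H(R)+n\in\mathbb R^m,\qquad H_i(X)=\langle A_i,X\rangle,\tag{4}$$

where $A_i\in\mathbb R^{3\times3}$ are known and constant.

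**Assumption 1.** The constant inertia lies in the known set $\mathcal J=\{J=J^\top:\underline\lambda\mathbf I_3\le J\le\overline\lambda\mathbf I_3\}$, with $\underline\lambda>0$. The signals $n,d$ are measurable, with $\|n(t)\|\le\bar n$ and $\|d(t)\|\le\bar d$ for all $t$.

**Assumption 2.** The reference obeys $\dot R_d=R_d[\Omega_d]_\times$, where $\Omega_d$ is Lipschitz and $\|\Omega_d\|,\|\dot\Omega_d\|\le C_d$. The controller knows $C_d$ and the current values of $R_d,\Omega_d$.

The condition on the sensor is

$$\mathrm{rank}[A_1,\dots,A_m]\ge2 .\tag{5}$$

Let $P$ be the orthogonal projector onto the range of this $3\times3m$ matrix, and let $\mathcal X=\{X\in\mathbb R^{3\times3}:PX=X\}$. Note that $H(PX)=H(X)$ for every $X$. Set $\mathcal G_0=\mathbb R\mathbf I_3$, $\mathcal G_1=\mathcal G_0+\mathfrak{so}(3)$ and $\mathcal G_2=\mathbb R^{3\times3}$. The *order* of the sensor is the least $p$ such that

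$$X\in\mathcal X,\quad H(XG)=0\ \text{ for all }G\in\mathcal G_p\quad\Longrightarrow\quad X=0.\tag{6}$$

Since $H_i(XG)=\langle X^\top A_i,G\rangle$, the premise for $p=2$ gives $X^\top A_i=0$ for all $i$, and hence $X=PX=0$. Thus $p\in\{0,1,2\}$.

**Remark 1.** Reading an inertial direction $r$ along a body axis $a$ gives $a^\top R^\top r$, that is, $A=ra^\top$. Let $r_1,r_2$ be non-collinear. The following sensors satisfy (5).

- Two three-axis sensors, as in [1], have $m=6$ and $p=0$.
- Two single-axis sensors $A_i=r_ia_i^\top$ have $m=2$ and $p=1$, because $(X^\top r_i)a_i^\top$ is symmetric and traceless only if $X^\top r_i=0$.
- One channel of rank at least two has $m=1$ and $p=2$. An example is the sum of an accelerometer axis and a nonparallel magnetometer axis, $A_1=r_1a_1^\top+r_2a_2^\top$.

Smaller orders are excluded because (6) requires $m\dim\mathcal G_p\ge\dim\mathcal X\ge6$.

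Let $(\hat R,\hat\Omega)$ be the estimated state. As in [1], define $\tilde R_o=\hat R^\top R$, $\tilde R_c=R_d^\top R$ and

$$\tilde\Omega_o=\Omega-\tilde R_o^\top\hat\Omega,\qquad \tilde\Omega_c=\Omega-\tilde R_c^\top\Omega_d .\tag{7}$$

Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\mathcal J$ and the $A_i$. The value of $C$ may change between occurrences.

## III. Guaranteed Performance

For $\star\in\{o,c\}$, let $\tilde q_{\star0}$ be the scalar part of a unit quaternion of $\tilde R_\star$. The attitude error is

$$e_\star=1-|\tilde q_{\star0}|=1-\cos\tfrac12\vartheta(\tilde R_\star,\mathbf I_3)\le\min\{1,\ \vartheta(\tilde R_\star,\mathbf I_3)^2/8\}.$$

It is to be kept below a PPF

$$\xi(t)=(\xi^0-\xi^\infty)e^{-\ell t}+\xi^\infty,\qquad \ell>0,\quad 0\le\xi^\infty<\xi^0,\quad \xi^0>1 .\tag{8}$$

The restriction $\xi^0>1$ is forced if $e_c(0)<\xi(0)$ is to hold for every initial attitude.

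The objective pursued here is more general. Given $T>0$ and a nonincreasing $\rho:[T,\infty)\to(0,1]$ with limit $\rho_\infty$, it is required that

$$\vartheta(R,\hat R)\le\rho(t),\qquad\vartheta(R,R_d)\le\rho(t)\qquad\text{for all }t\ge T.\tag{9}$$

If $T$ is chosen with $\xi(T)>1$, and $\rho\le\sqrt\xi$, then (9) implies

$$e_\star(t)/\xi(t)\le\max\{1/\xi(T),1/8\}<1\qquad\text{for all }t\ge0.\tag{10}$$

The transformed errors $E_\star=\frac12\ln\frac{1+e_\star/\xi}{1-e_\star/\xi}$ are then bounded.

## IV. Observer-based Controller with Guaranteed Convergence

The design assumes (5). A start-up first produces a bound on $\|\Omega\|$ and an inertia estimate $\hat J\in\mathcal J$. Observation and steering then alternate. Whenever a minimizer is not unique, any fixed selection rule may be used.

### A. Full State Observer

Between resets, the observer is

$$\dot{\hat R}=\hat R[\hat\Omega]_\times,\qquad \hat J\dot{\hat\Omega}=\hat J\hat\Omega\times\hat\Omega+\tau.\tag{11}$$

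Put $w=\Omega-\hat\Omega$ and $\Delta(h)=\bar n+\|J-\hat J\|+\bar dh^2$.

**Lemma 1.** Suppose that $h\|\hat\Omega\|+h^2\|\tau\|\le M$ on a reset-free interval that starts at $t_0$ and has length at most $2h$. Then on this interval, with $C_M$ depending also on $M$,

$$h\|w\|\le C_M\big(h\|w(t_0)\|+\Delta(h)\big),\qquad \|\dot w\|\le C(\|\hat\Omega\|+\|w\|)\|w\|+C_M\Delta(h)/h^2 .$$

*Proof.* With $\tilde J=J-\hat J$, equations (2) and (11) give

$$J\dot w=J\hat\Omega\times w+Jw\times w+Jw\times\hat\Omega+\tilde d,\qquad \tilde d=d+\tilde J\hat\Omega\times\hat\Omega-\tilde J\dot{\hat\Omega}.$$

Here $h^2\|\tilde d\|\le C_M\Delta(h)$, which proves the second bound. The first two terms on the right are orthogonal to $w$, so $\frac d{dt}(w^\top Jw)\le C\|\hat\Omega\|\|w\|^2+2\|\tilde d\|\|w\|$. Gronwall's inequality gives the first bound. ∎

Attitude information is obtained by probing. Let $\psi_\sigma(s)=\cos(10\pi\sigma s)$ and $(\sigma_1,\sigma_2,\sigma_3)=(4,5,7)$. Let $\theta(s)\in\mathbb R^3$ have components $\theta_j=1-\psi_{\sigma_j}$. A *probe* of amplitude $\epsilon$ and duration $\delta$ at time $t_0$ is the torque

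$$\tau(t_0+\delta s)=\epsilon\delta^{-2}\hat J\theta''(s),\qquad s\in[0,1].\tag{12}$$

The response $\Phi(s;\omega,\epsilon)$ of the model in the time $s$ is defined by

$$\Phi'=\Phi[W]_\times,\quad W'=\hat J^{-1}(\hat JW\times W)+\epsilon\theta'',\quad \Phi(0)=\mathbf I_3,\quad W(0)=\omega.\tag{13}$$

Let $\Sigma_0=\{0\}$, $\Sigma_1=\{4,5,7\}$ and $\Sigma_2=\{8,9,10,11,12,14\}$. The last set consists of the six distinct sums $\sigma_j+\sigma_k$. Let $\chi$ be the fivefold convolution of the uniform probability density on $[0,1/5]$. For $f:[0,1]\to\mathbb R^m$ and $X\in\mathcal X$, define

$$\mathcal Df=\Big(\epsilon^{-k}\int_0^1\chi\psi_\sigma f\,ds\Big)_{k\le p,\ \sigma\in\Sigma_k},\qquad \mathcal M_\omega X=\mathcal D\big[H(X\Phi(\cdot\,;\omega,\epsilon))\big].\tag{14}$$

Put $Y=\mathcal D[y(t_0+\delta\,\cdot)]$ and $\hat\omega=\delta\hat\Omega(t_0)$. Let $\hat X\in\mathcal X$ minimize $\|\mathcal M_{\hat\omega}X-Y\|$, which is a linear least-squares problem. The *reconstructed attitude* $R_y\in\mathbb{SO}(3)$ minimizes $\|PR_y-\hat X\|$, which is Wahba's problem [18].

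**Lemma 2.** If $\epsilon$ is small enough and $\delta\|\Omega(t_0)\|,\ \delta\|\hat\Omega(t_0)\|\le\sqrt\epsilon$, then

$$\vartheta(R_y,R(t_0))\le C\big(\delta\|w(t_0)\|+\epsilon^{-p}\Delta(\delta)\big).$$

The essential point is that the velocity error is not divided by $\epsilon^p$.

*Proof.* The Fourier transform of $\chi$ has a zero of order five at every nonzero multiple of $10\pi$. Hence

$$\int_0^1\chi(s)s^je^{10\pi\mathrm i\nu s}ds=0,\qquad 0\le j\le4,\quad \nu\in\mathbb Z\setminus\{0\}.\tag{15}$$

Expand $W$ and $\Phi$ in powers of $(\omega,\epsilon)$ at the origin, where $W=0$ and $\Phi=\mathbf I_3$. The coefficient of $\omega^\alpha\epsilon^l$ is a combination of functions $s^je^{10\pi\mathrm i\nu s}$, where $\nu$ is a sum of at most $l$ elements of $\pm\Sigma_1$. Moreover, $j\le|\alpha|+l-1$ for $W$, and $j\le|\alpha|+l$ for $\Phi$. This holds for the linear part $\omega+\epsilon\theta'$ of $W$. It follows in general by induction on $|\alpha|+l$, because the other terms of (13) are bilinear and an integration raises $j$ by at most one.

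Let $\sigma\in\Sigma_k$. It is not a sum of fewer than $k$ elements of $\pm\Sigma_1$. By (15), the degree-four Taylor polynomial of $\int\chi\psi_\sigma\Phi\,ds$ is therefore divisible by $\epsilon^k$. For $\|\omega\|\le\sqrt\epsilon\le1$, the Taylor remainder is $O(\epsilon^{5/2})$ and its $\omega$-derivative is $O(\epsilon^2)$. Since $k\le2$,

$$\epsilon^{-k}\!\int\chi\psi_\sigma\Phi\,ds=G_\sigma+O(\sqrt\epsilon),\qquad \partial_\omega\Big(\epsilon^{-k}\!\int\chi\psi_\sigma\Phi\,ds\Big)=O(1).\tag{16}$$

Here $G_\sigma=\int\chi\psi_\sigma\Phi_k\,ds$, and $\Phi_k$ is the coefficient of $\epsilon^k$ at $\omega=0$.

One has $\Phi_0=\mathbf I_3$ and $\Phi_1=[\theta]_\times$, and $\Phi^\top\Phi=\mathbf I_3$ gives $\Phi_2+\Phi_2^\top=[\theta]_\times^2$. The only term of $\theta_j\theta_k$ with a frequency in $\Sigma_2$ is $\frac12\psi_{\sigma_j+\sigma_k}$. Consequently $G_0=\mathbf I_3$, $G_{\sigma_j}=-\frac12[\mathbf e_j]_\times$, and the symmetric part of $G_{\sigma_j+\sigma_k}$ is a positive multiple of $S_{jk}$. The $G_\sigma$ occurring in (14) thus span $\mathcal G_p$.

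By (6), the map $X\mapsto(H(XG_\sigma))_\sigma$ is injective on $\mathcal X$. It depends continuously on $\hat J$ in the compact set $\mathcal J$. For small $\epsilon$ and $\|\omega\|,\|\hat\omega\|\le\sqrt\epsilon$, (16) now yields

$$\|X\|\le C\|\mathcal M_{\hat\omega}X\|,\qquad\|\mathcal M_\omega-\mathcal M_{\hat\omega}\|\le C\|\omega-\hat\omega\|.$$

Take $\omega=\delta\Omega(t_0)$. Apply Lemma 1 and (1) to a copy of (11) started at the true state. This gives $R(t_0+\delta s)=R(t_0)\Phi(s;\omega,\epsilon)+O(\Delta(\delta))$, and so $Y=\mathcal M_\omega(PR(t_0))+O(\epsilon^{-p}\Delta(\delta))$. Minimality of $R_y$ and $\hat X$ then gives

$$\|P(R_y-R(t_0))\|\le2\|\hat X-PR(t_0)\|\le C\big(\|\omega-\hat\omega\|+\epsilon^{-p}\Delta(\delta)\big).$$

By (5), the range of $P$ contains orthonormal vectors $x_1,x_2$. Every rotation satisfies $R^\top(x_1\times x_2)=R^\top x_1\times R^\top x_2$. Hence $\|R_y-R(t_0)\|\le C\|P(R_y-R(t_0))\|$. ∎

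Let $\mu\in(0,1)$ be a design constant and $t_k=t_0+kh$. An *observation step* with parameters $(h,\epsilon)$ occupies $[t_0,t_2]$. It applies probes of amplitude $\epsilon$ and duration $\mu h$ at $t_0$ and $t_1$, and zero torque otherwise. With $R_{y0},R_{y1}$ the reconstructed attitudes, the observer is reset at $t_2$ to

$$\begin{cases}\hat R^+=R_{y1}\hat R(t_1)^\top\hat R(t_2),\\[2pt] \hat\Omega^+=\hat\Omega(t_2)+h^{-1}\mathrm{vex}\big(R_{y0}^\top R_{y1}\hat R(t_1)^\top\hat R(t_0)\big).\end{cases}\tag{17}$$

**Theorem 1.** Let Assumption 1 and (5) hold, and let $\mu$ be small enough. Suppose that

$$0<\epsilon\le\mu^2,\quad \Delta(h)\le\mu\epsilon^{p+1},\quad h\|\hat\Omega(t_0)\|\le\sqrt\epsilon,\quad h\|w(t_0)\|\le\epsilon.\tag{18}$$

Then, for arbitrary $R(t_0)$ and $\hat R(t_0)$ and with $C$ independent of $\mu$:

1. $h\|\hat\Omega\|\le C\sqrt\epsilon$ and $h\|w\|\le C\epsilon$ during the step;
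2. $\vartheta(R(t_2),\hat R^+)\le C\epsilon$ and $h\|\Omega(t_2)-\hat\Omega^+\|\le C\mu\epsilon$.

*Proof.* The probes satisfy $h\int\|\tau\|\,dt\le C\epsilon/\mu\le C\sqrt\epsilon$ and $h^2\|\tau\|\le C\epsilon/\mu^2\le C$. The momentum balance (3) for the observer, followed by Lemma 1, proves part 1. In particular $h\|\Omega\|\le C\sqrt\epsilon$. For small $\mu$, Lemma 2 therefore applies to both probes, and

$$\vartheta(R_{yk},R(t_k))\le C\mu\epsilon,\qquad k=0,1.\tag{19}$$

Let $E=R\hat R^\top$ before the reset. Then $R(t_2)\hat R^{+\top}=E(t_2)E(t_1)^\top R(t_1)R_{y1}^\top$. By (1) and (19), its angle is at most $C\epsilon$.

The second bound of Lemma 1 gives $h\|w(t)-w(t_2)\|\le C(\epsilon^{3/2}+\mu\epsilon)\le C\mu\epsilon$ during the step. The matrices $Z=R(t_0)^\top R$ and $\hat Z=\hat R(t_0)^\top\hat R$ both equal $\mathbf I_3+O(\mu)$ there. Integrating (1),

$$Z(t_1)\hat Z(t_1)^\top=\mathbf I_3+\int_{t_0}^{t_1}Z[w]_\times\hat Z^\top dt=\mathbf I_3+h[w(t_2)]_\times+O(\mu\epsilon).$$

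By (19), the argument of vex in (17) differs from this matrix by $O(\mu\epsilon)$. This proves the velocity bound. ∎

### B. Start-up from Any Initial Condition

Theorem 1 needs a known bound on $\|\Omega\|$ and an accurate $\hat J$. The readings alone give no such bound, since a fast spin may leave $y$ constant. Fix

$$K\ge\max\{C_d,C_d^2,T^{-2}\},\qquad B(t)=Kt+\int_0^t\|\tau\|\,dt'.\tag{20}$$

Assume $\bar d\le K$ in this subsection. By (3), the known quantity $B(t)$ bounds the variation of $L$ on $[0,t]$. A *coast* is an interval of positive length on which $\tau=0$.

**Lemma 3.** Given a finite $\mathcal U\subset\mathbb R^3$ and $V,\zeta,S>0$, there is an open-loop torque with finitely many constant pieces and duration at most $S$, containing one coast for each $u\in\mathcal U$, with the following property. For every $J\in\mathcal J$, every admissible $d$, and every start with attitude $R_0$ and $\|L\|\le V$,

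$$\vartheta\big(R(t),R_0\mathrm{Exp}(J^{-1}u)\big)\le\zeta\quad\text{throughout the coast of }u.$$

Such a torque is called a *tour* of $\mathcal U$.

*Proof.* Fix a large integer $N$. A move in direction $u$ applies $\tau=2u/(N\delta^2)$ for a time $\delta$. By (3), $V$ and the preceding moves give a known bound $V'$ on $\|L\|$ at its start. Choose $\delta$ so small that $\delta V'+\delta^2K\le N^{-2}$ and $\delta\le S/((2N+1)|\mathcal U|)$.

In the rescaled time $s\in[0,1]$, the rate $W=\delta\Omega$ is $O(1/N)$ by (3). The constants here depend on $\mathcal U$ but not on $N$. Equation (2) then gives $W(s)=2sJ^{-1}u/N+O(N^{-2})$. By (1), the attitude stays within $O(N^{-2})$ of its starting value multiplied on the right by $\mathrm{Exp}(s^2J^{-1}u/N)$.

For each $u\in\mathcal U$, make $N$ moves in direction $u$, one in direction $0$ (the coast), and $N$ in direction $-u$. By bi-invariance the errors add, and their sum is $O(1/N)$. ∎

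Two test signals $\tilde y_l=\pm y_{i_l}$, $l=1,2$, are now selected, with $g_l=\pm H_{i_l}$ carrying the same signs. They are chosen so that every maximizer of $g_l$ on $\mathbb{SO}(3)$ satisfies $Ra_l=r_l$, for some unit vectors $a_l,r_l$ with $r_1\times r_2\ne0$. Condition (5) makes this possible.

- If all $A_i$ have rank at most one, two of them are positive multiples of matrices $r_la_l^\top$ with non-collinear $r_l$. Use these two channels.
- Otherwise, use one channel of rank at least two twice, with the sign for which $\det(\pm A_i)\ge0$. Its singular value decomposition can be written $\sum_l\varsigma_lr_la_l^\top$ with two right-handed orthonormal bases, $\varsigma_1,\varsigma_2>0$ and $\varsigma_3\ge0$. The maximum $\sum_l\varsigma_l$ forces $Ra_l=r_l$ for $l=1,2$.

Fix $\kappa>0$ such that $\|x\times r_1\|+\|x\times r_2\|\ge4\kappa\|x\|$ for all $x$. A fast body can hold $g_l$ near its maximum only if $L$ is nearly parallel to $r_l$. This cannot happen for both values of $l$, which yields a test for slowness.

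**Lemma 4.** There is $\gamma>0$ with the following property. Let $\bar n\le\gamma$. Suppose that, for each $l=1,2$, the interval $[0,t]$ contains a coast of length at least $\delta$ throughout which $\tilde y_l\ge\max g_l-\gamma$. Then

$$\|L(t)\|\le B(t)+\max\big\{1/\delta,\ \sqrt{K/\gamma},\ B(t)/\kappa\big\}.\tag{21}$$

*Proof.* Consider solutions of (2) on $[0,1]$ with $J\in\mathcal J$, $\tau=0$, $\|d\|\le\gamma$, $\|L(0)\|=1$ and $g_l(R)\ge\max g_l-2\gamma$. The first claim is that for small $\gamma$ they all satisfy $\|L(0)\times r_l\|\le\kappa$.

Otherwise, let $\gamma\to0$. Compactness of the initial states and of $\mathcal J$ gives a limiting solution with $\tau=d=0$, $\|L\|=1$, $\|L\times r_l\|\ge\kappa$ and $Ra_l\equiv r_l$. Differentiating the last identity gives $\Omega=\alpha(t)a_l$. Since $\|J\Omega\|=1$, the function $\alpha$ is a nonzero constant. Then (2) gives $Ja_l\times a_l=0$, so $L$ is parallel to $Ra_l=r_l$. This contradiction proves the claim.

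Suppose that (21) fails. Write $B=B(t)$, and let $L_l$ be the momentum at the start of the $l$th coast. Then $\|L_l-L(t)\|\le B$, so $\|L_l\|\ge\max\{1/\delta,\sqrt{K/\gamma}\}$. Multiply time by $\|L_l\|$. The coast now lasts at least one unit, the initial momentum has norm one, and the disturbance is at most $K/\|L_l\|^2\le\gamma$. The claim gives $\|L_l\times r_l\|\le\kappa\|L_l\|$. Summing over $l$,

$$4\kappa\|L(t)\|\le2\kappa(\|L(t)\|+B)+2B.$$

Thus $\|L(t)\|\le B+B/\kappa$, a contradiction. ∎

The inertia is identified from oscillation frequencies, using Prony's recurrence. Let $u_k=\lambda(1,k,k^3)^\top$ for $k=1,\dots,11$, with $\lambda>0$ so small that $\|u_k\|\le\underline\lambda$. Put $\mathcal U_2=\{lu_k:0\le l\le4,\ 1\le k\le11\}$, with $l$ an integer.

**Lemma 5.** For all $R_0,R_0'\in\mathbb{SO}(3)$ and $J,J'\in\mathcal J$,

$$\|J-J'\|\le C\max_{u\in\mathcal U_2}\big\|H(R_0\mathrm{Exp}(J^{-1}u))-H(R_0'\mathrm{Exp}(J'^{-1}u))\big\|.$$

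*Proof.* A nonzero quadratic form evaluated at $u_k$ is a nonzero combination of $1,k,k^2,k^3,k^4,k^6$. By Descartes' rule of signs, it vanishes for at most five $k$. In particular, the values at any six $u_k$ determine a quadratic form.

Fix a channel with $A_i\neq0$. Put $A=R_0^\top A_i$, $v_k=J^{-1}u_k$ and $\phi_k=\|v_k\|\in(0,1]$. Rodrigues' formula gives

$$f_k(l):=\langle A,\mathrm{Exp}(lv_k)\rangle=\mathrm{tr}A+\frac{\sin l\phi_k}{\phi_k}\langle A,[v_k]_\times\rangle+\frac{1-\cos l\phi_k}{\phi_k^2}\langle A,[v_k]_\times^2\rangle .$$

The differences $D_{k,l}=f_k(l+1)-f_k(l)$ therefore satisfy

$$D_{k,l-1}+D_{k,l+1}=2D_{k,l}\cos\phi_k,\qquad l=1,2.\tag{22}$$

If $D_{k,1}=D_{k,2}=0$, the sinusoid takes one value at three distinct phases, so it is constant. Both quadratic forms $\langle A,[J^{-1}u]_\times\rangle^2$ and $\langle A,[J^{-1}u]_\times^2\rangle$ then vanish at $u_k$. At least one of them is a nonzero form, because the matrices $[v]_\times$ and $[v]_\times^2$ span $\mathbb R^{3\times3}$. Hence this case occurs for at most five $k$.

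The sixth largest of the eleven numbers $\max\{|D_{k,1}|,|D_{k,2}|\}$ is thus positive. It is continuous in $(R_0,J)$, so it has a positive lower bound on $\mathbb{SO}(3)\times\mathcal J$.

Let $\zeta$ be the maximum in the statement. Subtracting the identities (22) for the two pairs gives $|\cos\phi_k-\cos\phi_k'|\le C\zeta$ for six values of $k$. The derivative of $x\mapsto\cos\sqrt x$ is bounded away from zero on $[0,1]$. For these $k$,

$$|u_k^\top(J^{-2}-J'^{-2})u_k|=|\phi_k^2-\phi_k'^2|\le C\zeta.$$

Therefore $\|J^{-2}-J'^{-2}\|\le C\zeta$. Finally, $S\mapsto S^{-1/2}$ is Lipschitz on compact sets of positive definite matrices. ∎

Choose $\zeta_1>0$ so that each $g_l$ changes by at most $\gamma/2$ over a distance $2\zeta_1$. Let $\mathcal U_1$ be a finite $\underline\lambda\zeta_1$-net of the ball of radius $\pi\overline\lambda$. For every $J\in\mathcal J$, each rotation is then within $\zeta_1$ of some $\mathrm{Exp}(J^{-1}u)$ with $u\in\mathcal U_1$. Let $0<c\le\min\{1,\gamma/2\}$ be a constant, to be fixed in Theorem 2. Below, $t$ is the starting time of the tour concerned.

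**Stage 1 (speed bound).** For $k=1,2,\dots$, run a tour of $\mathcal U_1$ with $V=k+B(t)$, $\zeta=\zeta_1$ and $S=2^{-k}T/4$. Stop after the first tour in which the two coasts required by Lemma 4 are observed. Let $V_1$ be the resulting bound (21).

**Stage 2 (inertia).** Run tours of $\mathcal U_2$ with $V=V_1+B(t)$, recording the reading $y^u$ at the end of each coast.

- If $\rho_\infty>0$, run one tour with $\zeta=c\rho_\infty^{p+1}$ and $S=T/4$. Take $\hat J$ from a minimizer of $\max_u\|y^u-H(R'\mathrm{Exp}(J'^{-1}u))\|$ over $(R',J')\in\mathbb{SO}(3)\times\mathcal J$.
- If $\rho_\infty=0$, run tours with $\zeta=1/k$ and $S=2^{-k}T/4$ for $k=1,2,\dots$. A *candidate* is a state and inertia $(R',\Omega',J')$ at the start of Stage 2, with $J'\in\mathcal J$ and $\|J'\Omega'\|\le V_1$. Stop when all candidates that reproduce the recorded readings with $n=d=0$ have the same inertia. Call it $\hat J$.

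The perturbations to be tolerated are those for which

$$\rho_\infty>0,\quad \bar n\le c\rho_\infty^{p+1},\quad \bar d\le cK\rho_\infty^{p};\qquad\text{or}\qquad \rho_\infty=\bar n=\bar d=0.\tag{23}$$

**Lemma 6.** Under (23), for every initial state, the start-up ends by time $T/2$ after finitely many tours. At its end, $\|L(t)\|\le V_1+B(t)$ and $\|J-\hat J\|\le Cc\rho_\infty^{p+1}$, with $C$ independent of $c$.

*Proof.* In Stage 1, the bound $V$ is valid once $k\ge\|L(0)\|$. For each $l$, such a tour contains a coast within $2\zeta_1$ of a maximizer of $g_l$. Since $\bar n\le\gamma/2$, the stage stops after that tour at the latest. Lemma 4 makes $V_1$ a valid bound whenever it stops. By (3), all later bounds $V_1+B(t)$ are valid too.

If $\rho_\infty>0$, the true attitude and inertia fit the readings within $\bar n+C\zeta$, and so does the minimizer. Lemma 5 gives the estimate.

Let $\rho_\infty=0$, and consider the entire sequence of tours, which is determined at the start of Stage 2. Lemma 3 applies to every candidate on every tour. By Lemma 5, a candidate that reproduces the readings of tour $k$ has $\|J'-J\|\le C/k$. A candidate that reproduces all readings therefore has $J'=J$.

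The candidates form a compact semialgebraic set. The torque is piecewise constant, so each difference between a predicted and a true reading is real analytic near this set. By Frisch's theorem [19], the ring of germs of real analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian. Finitely many of the differences thus generate the ideal of all of them, and have the same common zeros. The stage stops after finitely many tours. Since the true state and inertia form a consistent candidate, $\hat J=J$. ∎

### C. Observer-based Controller

A *cycle* with parameters $(h,\epsilon)$ is an observation step on $[t_0,t_2]$ followed by steering on $[t_2,t_3]$. Put $\bar\Omega=\Omega_d(t_2)$ and $v=h(\hat\Omega^+-\bar\Omega)$. Choose $z$ with $\|z\|\le\pi$ and $\mathrm{Exp}(z)=\hat R^{+\top}R_d(t_2)$. For $s\in[0,1]$, the steering law is

$$\begin{cases}\hat R(t_2+hs)=\hat R^+\,\mathrm{Exp}\big(s(1-s)^2v\big)\,\mathrm{Exp}\big((3s^2-2s^3)z\big)\,\mathrm{Exp}(sh\bar\Omega),\\[2pt] \tau=\hat J\dot{\hat\Omega}-\hat J\hat\Omega\times\hat\Omega,\qquad[\hat\Omega]_\times=\hat R^\top\dot{\hat R}.\end{cases}\tag{24}$$

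This path starts at $(\hat R^+,\hat\Omega^+)$, so it is the solution of (11) under the stated torque. It ends at $(R_d(t_2)\mathrm{Exp}(h\bar\Omega),\bar\Omega)$. Define

$$\mathcal E_h=\vartheta(R,\hat R)+\vartheta(\hat R,R_d)+h\|w\|+h\|\hat\Omega-\Omega_d\|.$$

**Lemma 7.** There are constants $\mu\in(0,1/20]$, $C_0$ and $C_1$ such that every cycle satisfying (18) and $Kh^2\le\epsilon$ has the following properties.

1. At $t_3$, one has $h\|w\|\le\epsilon/2$, $\|\hat\Omega\|\le C_d$ and $\mathcal E_h\le C_0\epsilon$.
2. If also $\mathcal E_h(t_0)\le4C_0\epsilon$, then $\mathcal E_h+h^2\|\tau\|\le C_1\epsilon$ throughout the cycle.

*Proof.* In this proof $C$ is independent of $\mu$. By (20), $h\|\bar\Omega\|\le\sqrt\epsilon$ and $h^2\|\dot\Omega_d\|\le\epsilon$. By Theorem 1, $b=\|v\|+\|z\|\le C$. Differentiating (24) gives

$$h\|\hat\Omega-\bar\Omega\|+h^2\|\dot{\hat\Omega}\|\le Cb,\qquad h^2\|\tau\|\le C(b+\epsilon)\qquad\text{on }[t_2,t_3].\tag{25}$$

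Lemma 1, Theorem 1 and (1) then give $h\|w\|\le C\mu\epsilon$ and $\vartheta(R,\hat R)\le C\epsilon$ during steering. Fix $\mu\le1/20$ so small that Theorem 1 applies and $C\mu\le1/2$. Since $h\|\Omega_d-\bar\Omega\|\le\epsilon$ on $[t_2,t_3]$, the end point of (24) satisfies $h\|\hat\Omega-\Omega_d\|\le\epsilon$ and, by (1), $\vartheta(\hat R,R_d)\le\epsilon$. This proves part 1.

For part 2, on $[t_0,t_2]$ one has $h^2\|\tau\|\le C\epsilon/\mu^2$ and $h\|\hat\Omega\|\le C\sqrt\epsilon$. Hence $h^2\|\dot{\hat\Omega}-\dot\Omega_d\|\le C\epsilon/\mu^2$. Together with $h\|w\|\le C\epsilon$ and (1), this gives $\vartheta(R,\hat R)\le C\epsilon$ and $\mathcal E_h\le C\epsilon/\mu^2$ there.

The pair $(\hat R,h\hat\Omega)$ is within $C\epsilon$ of $(R,h\Omega)$ both before and after the reset. Thus $b\le C\epsilon/\mu^2$, and (25) and (1) extend the bounds to $[t_2,t_3]$. Take $C_1=C/\mu^2$. ∎

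With this $\mu$, cycles are run at integer *levels* $j$ with parameters

$$h_j=2^{-|j|}\mu/\sqrt K,\qquad \epsilon_j=4^{-\max\{j,0\}}\mu^2.\tag{26}$$

Thus $\epsilon_j/h_j=2^{-j}\mu\sqrt K$ for all $j$. Also $Kh_j^2\le\epsilon_j$, with equality for $j\ge0$. Negative levels remove a large velocity error, and positive levels refine the accuracy.

**Stage 3 (tracking).** The observer is held at $(\mathbf I_3,0)$ until the start-up ends, at a time $t$. Begin at the largest $j\le0$ with $\epsilon_j/h_j\ge(V_1+B(t))/\underline\lambda$. When a cycle of level $j$ ends at a time $t$,

$$\text{repeat level } j\ \text{ if } j\ge0 \text{ and } C_1\epsilon_j\le\rho(t+T);\qquad\text{otherwise pass to level } j+1.\tag{27}$$

**Theorem 2.** Consider the dynamics (2) and the measurement (4). Let Assumptions 1 and 2 and the rank condition (5) hold, and let $p$ be the order of the sensor. There are $c,C>0$, depending only on $\mathcal J$ and the $A_i$, with the following property. Choose any $T>0$, any $K$ as in (20), and any nonincreasing $\rho:[T,\infty)\to(0,1]$, and suppose that (23) holds. Then Stages 1–3 ensure, for every $J\in\mathcal J$ and every $(R(0),\Omega(0))\in\mathbb{SO}(3)\times\mathbb R^3$, that

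1. the closed loop is defined for all $t\ge0$, it switches finitely often on bounded intervals, and $\Omega,\hat\Omega,\tau$ are bounded;
2. for all $t\ge T$,

$$\vartheta(R,\hat R),\ \vartheta(R,R_d)\le\rho(t),\qquad \|\tilde\Omega_o\|,\ \|\tilde\Omega_c\|\le C\sqrt{K\rho(t)},\qquad\|\tau\|\le CK.$$

*Proof.* The first task is to show that every cycle satisfies (18). A level $j\ge1$ is entered only if $4C_1\epsilon_j=C_1\epsilon_{j-1}>\rho_\infty$. For $j\le0$, one has $\rho_\infty\le1=\epsilon_j/\mu^2$. Every level used therefore satisfies $\rho_\infty\le C_2\epsilon_j$, where $C_2=\max\{4C_1,\mu^{-2}\}$. If $\rho_\infty>0$, Lemma 6 and (23) give

$$\Delta(h_j)\le Cc\rho_\infty^{p+1}+c\rho_\infty^p\epsilon_j\le Cc\,C_2^{p+1}\epsilon_j^{p+1}.$$

Fix $c$ so small that the right side is at most $\mu\epsilon_j^{p+1}$. If $\rho_\infty=0$, then $\Delta=0$.

The first cycle starts with $\|w\|\le\epsilon_j/h_j$ and $\|\hat\Omega\|\le C_d$. These inequalities imply the last two conditions of (18), since $h_jC_d\le\sqrt{\epsilon_j}$. By Lemma 7, they hold again at the start of the next cycle, whether its level is $j$ or $j+1$. By induction, (18) holds for all cycles.

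On $[0,t]$, the level is bounded below by its initial value. It is bounded above because of (27) and $\rho(t+T)>0$. Only finitely many cycles therefore occur on $[0,t]$. On each segment the torque is bounded and determined by past data. Hence the solution exists for all time, and all signals are bounded on $[0,T]$.

Running every level once takes the time $3\sum_{j\in\mathbb Z}h_j=9h_0\le9\mu T<T/2$. The start-up ends by $T/2$, so a decision to repeat a level is taken before $T$. Fix $t\ge T$, and let $j$ be the current level. Let $t'\le t$ be the time of the last decision to repeat, and let $j'\ge0$ be the level repeated. The cycles since $t'$ have distinct levels, so $t\le t'+T$. By (27),

$$C_1\epsilon_j\le C_1\epsilon_{j'}\le\rho(t'+T)\le\rho(t).$$

The preceding cycle has a nonnegative level, equal to $j$ or $j-1$. By part 1 of Lemma 7, the current cycle starts with $\mathcal E_{h_j}\le4C_0\epsilon_j$. Part 2 now gives

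$$\vartheta(R,\hat R)+\vartheta(\hat R,R_d)\le\rho(t),\qquad\|\tau\|\le C_1K,$$

$$\|w\|+\|\hat\Omega-\Omega_d\|\le C_1\sqrt{K\epsilon_j}\le\sqrt{C_1K\rho(t)}.$$

Finally, $\|\Omega_d\|,\|\hat\Omega\|\le C\sqrt K$. The errors (7) therefore differ from $w$ and $\Omega-\Omega_d$ by at most $C\sqrt K\rho(t)\le C\sqrt{K\rho(t)}$. This proves part 2 and boundedness on $[T,\infty)$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold with $n=d=0$. The following are equivalent.

1. The rank condition (5) holds.
2. For some $J\in\mathcal J$, some causal controller achieves $e_c\to0$ from every initial state.
3. For every PPF (8), one controller achieves the following for all $J\in\mathcal J$ and all initial states. The signals $\Omega,\hat\Omega,\tau$ are bounded, $e_o,e_c<\xi$ for all $t\ge0$, and $e_o,e_c,\tilde\Omega_o,\tilde\Omega_c\to0$.

*Proof.* Statement 1 implies statement 3 by Theorem 2 and (10), with $\xi(T)>1$ and $\rho=\min\{e^{-t},\sqrt\xi\}$. Statement 3 implies statement 2.

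If (5) fails, all $A_i$ have the form $ra_i^\top$ with one unit vector $r$. Let $G=\mathrm{Exp}(\pi r)$. For any closed-loop solution $(R,\Omega)$, the pair $(GR,\Omega)$ is a solution with the same output and torque. The two attitudes remain at distance $\pi$, so statement 2 fails. ∎

**Remark 2.** Let $R_d$ be constant and $H(R')=H(R_d)$ for some $R'\ne R_d$. This happens at every regular point of $H$ when $m\le2$. A controller that leaves the body at rest at $R_d$ applies zero torque, and so it also leaves the body at rest at $R'$. A globally convergent controller must therefore move a body that starts on the target.

The implementation is summarized in Algorithm 1. If $J$ and a bound on $\|\Omega(0)\|$ are known, steps 1 and 2 are omitted and that bound selects the first level.

> **Algorithm 1.** Observer-based controller with scalar measurements
>
> **Initialization:** select $T$, $K$ and $\rho$.
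>
> 1: Run Stage 1 to obtain the momentum bound $V_1$.
>
> 2: Run Stage 2 to obtain $\hat J$.
>
> 3: Set $(\hat R,\hat\Omega)=(\mathbf I_3,0)$ and choose the first level $j$.
>
> **Loop**, with $(h,\epsilon)=(h_j,\epsilon_j)$:
>
> 4: Propagate (11), apply the two probes (12), and compute $R_{y0},R_{y1}$.
>
> 5: Reset the observer by (17).
>
> 6: Apply the steering torque (24).
>
> 7: Update $j$ by (27).

## V. Accuracy Limits

No simulations are reported. Instead, this section shows that no controller can improve the exponents in (23) for the following sensors:

- (a) two single-axis channels $A_i=r_ia_i^\top$, with unit vectors $a_i,r_i$ and $r_1\times r_2\ne0$, for which $p=1$;
- (b) one channel whose matrix $A$ has three distinct singular values, for which $p=2$.

**Theorem 3.** For sensor (a) or (b), there are $R_*\in\mathbb{SO}(3)$ and $\rho_*,C>0$ with the following property. Let $J\in\mathcal J$ be known, and let $R_d\equiv R_*$, $\bar d>0$, $K>0$ and $0<\rho\le\rho_*$. Fix an initial state. Suppose that a causal controller ensures, for all admissible $n,d$, that the closed loop is defined for all time and that $\vartheta(R,R_*)\le\rho$ and $\|\tau\|\le K$ for all large $t$. Then

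$$\bar n\le C\rho^{p+1},\qquad \bar d\le CK\rho^p .$$

*Proof.* **Step 1: a poorly sensed rotation.** There are a regular point $R_*$ of $H$ and a unit vector $z$ such that

$$H([z]_\times R)=O\big(\vartheta(R,R_*)^p\big).\tag{28}$$

In case (a), $H_i([x]_\times R)=x^\top(Ra_i\times r_i)$. Choose $R_*$ with $R_*a_1\notin\mathrm{span}\{r_1,r_2\}$ and $R_*a_2\ne\pm r_2$. The vectors $R_*a_i\times r_i$ are nonzero, and only the second is orthogonal to $r_2$. They are therefore independent. Take $z$ orthogonal to both.

In case (b), let $\varsigma>0$ be the middle singular value. The quadratic form of $AA^\top-\varsigma^2\mathbf I_3$ has signature $(+,0,-)$, so it vanishes on a plane. Let $z_1,z_2$ be an orthonormal basis of this plane and $z=z_1\times z_2$. The vectors $A^\top z_1,A^\top z_2$ are orthogonal and have length $\varsigma$. Choose $R_*$ with $R_*A^\top z_1=\varsigma z_1$ and $R_*A^\top z_2=-\varsigma z_2$. Since $[z]_\times=z_2z_1^\top-z_1z_2^\top$, every $G\in\mathbb{SO}(3)$ satisfies

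$$H([z]_\times GR_*)=-\varsigma z_1^\top(G+G^\top)z_2=O\big(\vartheta(G,\mathbf I_3)^2\big).$$

If $R_*$ were critical for $H$, then $R_*A^\top$ would be symmetric, with square $AA^\top$. The eigenvalue $\varsigma^2$ would be double, contrary to the hypothesis.

In both cases, integrating (28) gives

$$\|H(\mathrm{Exp}(sz)R)-H(R)\|\le C\big(|s|+\vartheta(R,R_*)\big)^{p+1}.\tag{29}$$

**Step 2: the nominal motion is slow.** Run the loop with $n=d=0$, and let the assumed bounds hold for $t\ge t_0$. Write $R=R_*\mathrm{Exp}(x)$ there. Then $\|x\|\le\rho$ and $\|\ddot x\|\le C'(K+\|\dot x\|^2)$ for a constant $C'$.

Let $v=\|\dot x(t)\|$. For a time $v/(2C'(K+4v^2))$ after $t$, the vector $\dot x$ stays within $v/2$ of $\dot x(t)$. The displacement is at most $2\rho$, so $v^2\le8C'\rho(K+4v^2)$. For small $\rho_*$, this gives

$$\|\Omega\|^2\le CK\rho,\qquad\|\dot\Omega\|\le CK\qquad(t\ge t_0).\tag{30}$$

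Let $s(t)$ be smooth, vanish on $[0,t_0]$, and increase until it reaches the final value $3\rho$. The quantity $\eta=\sup(|\dot s|+|\ddot s|)$ can be made arbitrarily small. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $t$.

**Step 3: noise.** The motion $R'=\mathrm{Exp}(sz)R$ has angular velocity $\Omega+\dot sR^\top z$. It solves (2) with the nominal torque and a disturbance $o(1)$, which is admissible for small $\eta$. With the noise $n=H(R)-H(R')$ it produces the nominal readings, so it is a closed-loop motion.

By (29), $\|n\|\le C\rho^{p+1}$. On the other hand, $\vartheta(R',R_*)\ge2\rho$ eventually. This noise must therefore be inadmissible, which proves the first bound.

**Step 4: disturbance.** Choose an $m$-dimensional subspace of $\mathbb R^3$ on which $\varphi\mapsto H(R_*[\varphi]_\times)$ is invertible. The implicit function theorem gives a smooth $\varphi(s,R)$ in this subspace, defined near $(0,R_*)$, such that

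$$H\big(\mathrm{Exp}(sz)R\,\mathrm{Exp}(\varphi)\big)=H(R),\qquad\varphi(0,R)=0.$$

Its norm is at most a constant times the left side of (29). Its Taylor polynomial of degree $p$ at $(0,R_*)$ thus vanishes. For $|s|\le3\rho$ and $\vartheta(R,R_*)\le\rho$, its derivatives of order $k=0,1,2$ are consequently $O(\rho^{p+1-k})$. Along $(s(t),R(t))$, (30) gives

$$\|\varphi\|\le C\rho^{p+1},\qquad\|\dot\varphi\|\le C\rho^p\sqrt{K\rho}+o(1),\qquad\|\ddot\varphi\|\le CK\rho^p+o(1).$$

Now let $R'=R$ up to $t_0$, and $R'=\mathrm{Exp}(sz)R\,\mathrm{Exp}(\varphi)$ afterwards. Its angular velocity is

$$\Omega'=\mathrm{Exp}(-\varphi)(\Omega+\dot sR^\top z)+\mathcal T(\varphi)\dot\varphi,$$

where $\mathcal T$ is the smooth right Jacobian of $\mathrm{Exp}$. It is continuous at $t_0$, and

$$\|\Omega'-\Omega\|\le C\rho^p\sqrt{K\rho}+o(1),\qquad\|\dot\Omega'-\dot\Omega\|\le CK\rho^p+o(1).$$

Hence $R'$ solves (2) with the nominal torque and a disturbance of norm at most $CK\rho^p+o(1)$. It produces the nominal readings without any noise. For small $\rho_*$, eventually $\vartheta(R',R_*)\ge2\rho-C\rho^{p+1}>\rho$. The disturbance must therefore be inadmissible, and letting $\eta\to0$ proves the second bound. ∎

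Consider constant references, a steady-state torque limit $K$, and $\bar d>0$. Theorem 2, applied with $K/C$ in place of $K$ and with $T$ large, matches Theorem 3. The best steady-state angle that can be guaranteed at every reference attitude thus has the following order, whenever that quantity is small.

| Sensor | Best guaranteed angle, up to constants |
|---|---|
| (a) two single-axis channels | $\bar n^{1/2}+\bar d/K$ |
| (b) one channel with distinct singular values | $\bar n^{1/3}+(\bar d/K)^{1/2}$ |

## VI. Conclusion

For constant linear attitude sensors and an inertia within known bounds, unperturbed velocity-free tracking from every initial state is possible exactly under the rank condition (5). One scalar can thus replace the six used in [1], with a prescribed bound on the true tracking error after any preassigned time. For two minimal sensors, the resulting noise and disturbance tolerances have optimal order. A start-up that respects a fixed torque limit, at the price of a state-dependent duration, is left open.
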